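# On the Complexity of Certifying Support Vector Machines and Wide Neural Networks against Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is certified against label poisoning if no change of $k$ training labels can reverse it. For the soft margin support vector machine (SVM), and hence for infinitely wide neural networks (NNs) trained with the soft margin loss, exact certificates are currently computed by mixed-integer programming. A polynomial-time method is known only when the penalty $C$ is so small that the predictor is linear in the labels. We determine the complexity of the problem for every $C$. For $n$ samples and output tolerance $\epsilon$, it is governed by
$$\chi=\min\{k,\lceil (Ck/\epsilon)^2\rceil\}.$$
We prove three results. (i) A deterministic algorithm certifies any kernel SVM up to tolerance $\epsilon$ in time $(en/k)^{O(\chi)}\mathrm{poly}(n)$, in any dimension. (ii) Under the Gap Exponential Time Hypothesis, time $n^{\Omega(\chi)}$ is necessary for every choice of $C$, $k$ and $\epsilon$ with $\chi$ above a constant, even for the tangent kernel of a ReLU network of any fixed depth. (iii) Without a tolerance, it is NP-hard for every fixed $C$ to tell whether $n^{\delta}$ flips can reverse a prediction or $n^{1-\delta}$ flips cannot. The algorithm also gives near-optimal attacks and collective certificates, and it handles deletion of training points.

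## 1 Introduction

Changing a few training labels can change what a classifier predicts [3, 26]. A certificate rules this out by bounding the prediction over all poisoned training sets at once. This is difficult for NNs, because each poisoned set leads to a different training run. The infinite-width limit offers a way forward: a wide NN trained with the soft margin loss is an SVM whose kernel is the Neural Tangent Kernel (NTK) [6, 11]. Recent certificates for NNs therefore work with the SVM [10, 18, 23].

The SVM problem is itself poorly understood. Uniform stability [5] shows that $k$ flips move the output by at most $2Ck$, but this bound ignores the data. The exact certificate of [23] solves a mixed-integer linear program (MILP), which may take exponential time. The polynomial-time certificate of [18] needs $C$ to be small enough that every dual variable sits at its upper bound. For larger $C$, flipping labels changes the support vectors, so the effects of different flips do not add up.

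To our knowledge, two questions have remained open. Can an efficient algorithm come arbitrarily close to the exact certificate for general $C$? Is the cost of exact certification unavoidable? We answer both, with upper and lower bounds whose exponents match up to a constant factor. Our contributions are as follows.

- We give an approximation scheme. In time $(en/k)^{O(\chi)}\mathrm{poly}(n)$ it lists attacks whose trained models form an $\epsilon$-net of all poisoned models (Theorem 3.1). If $k/n$, $Cn$ and $\epsilon$ are constants, there are exponentially many attacks, yet the running time is a fixed polynomial in $n$.
- We show that the exponent $\chi$ is optimal for all values of $C$, $k$ and $\epsilon$, under the Gap Exponential Time Hypothesis (Gap-ETH). This holds for ReLU tangent kernels and for the Gaussian kernel (Theorem 3.3). In particular, exact certification needs time $n^{\Omega(k)}$.
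- We show that the number of flips a prediction withstands is NP-hard to approximate within $n^{1-\delta}$, for every $\delta>0$ (Theorem 3.4).

## 2 Related Works and Background

### 2.1 Related Works

**Certificates against poisoning.** Randomized smoothing [22] and partition aggregation [15] obtain certificates by changing the learner. For the SVM itself, [10] treats feature perturbations and [23] gives exact sample-wise and collective certificates for label flips. Both use MILPs. The method of [18] is exact and runs in polynomial time when the predictor is linear in the labels. We leave the learner unchanged and allow every $C$.

**Attacks on SVMs.** Label-flipping attacks were developed in [3, 26]. The latter describes the attacker's task as an NP-hard subset selection problem and proposes heuristics. The attacks of [12, 24] first choose a target model and then search for poisoned data that induce it. Our algorithm has the same two stages. We show that a short, computable list of targets always suffices, and that the second stage can respect the budget exactly.

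**Hardness.** Removing outliers optimally from SVM training data, which is the defender's problem, is NP-complete [7]. For the sensitivity of ordinary least squares to deletions, [19] gives algorithms and lower bounds whose exponents depend on the dimension. Those algorithms do not give useful bounds for infinite-dimensional kernels. We know of no earlier inapproximability result or tight running time for certifying an SVM against label flips.

**Techniques.** We use Maurey's sampling argument [21], whose enumeration form underlies other approximation schemes [2]. We combine it with an algorithmic version of Tomczak-Jaegermann's entropy duality argument [25] and with pipage rounding [1]. Our lower bound uses the standard device of listing all assignments to each block of variables; see, for example, [16].

### 2.2 Support Vector Machines with Poisoned Labels

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel with $K(x,x)\le1$. The training set is $\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$. Write $\phi_i=\phi(x_i)$ and $t_+=\max(t,0)$.

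An *attack* is a set $S\subseteq[n]$ of labels to flip. With $\ell_i^0(t)=(1-y_it)_+$ and $\ell_i^1(t)=(1+y_it)_+$, the poisoned SVM minimizes
$$F_S(w)=\frac12\|w\|^2+C\sum_{i\notin S}\ell_i^0(\langle w,\phi_i\rangle)+C\sum_{i\in S}\ell_i^1(\langle w,\phi_i\rangle).\tag{1}$$
Let $w_S$ be the minimizer and $g_S(x)=\langle w_S,\phi(x)\rangle$. Strong convexity gives
$$F_S(w)-F_S(w_S)\ge\tfrac12\|w-w_S\|^2.\tag{2}$$
A function $g$ is the SVM solution for labels $y$ exactly when there are $\alpha_i\in[0,1]$ such that
$$g=C\sum_i\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i=1\text{ if }y_ig(x_i)<1,\qquad\alpha_i=0\text{ if }y_ig(x_i)>1.\tag{3}$$

### 2.3 Neural Networks and Tangent Kernels

Chen et al. [6] study a network with a linear last layer, trained by subgradient flow on the hinge loss with an $\ell_2$ penalty on that layer. They show that its output satisfies
$$\frac{d f_t(x)}{dt}=-f_t(x)+C\sum_i\alpha_i(t)\,y_i\,\hat\Theta_t(x,x_i).\tag{4}$$
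Here $\hat\Theta_t$ is the tangent kernel, and $\alpha_i(t)\in[0,1]$ equals $1$ if $y_if_t(x_i)<1$ and $0$ if $y_if_t(x_i)>1$. For a constant kernel, (4) is the subgradient flow of the SVM. As in [10, 23], certifying an infinitely wide NN means certifying the SVM with its NTK. Section 4.2 returns to finite width.

**Definition 2.1 (Admissible kernel).** A kernel $K(x,x')=\kappa(\langle x,x'\rangle)$ on unit vectors is admissible if $\kappa$ is computable in polynomial time and $\kappa(t)=\sum_{j\ge0}c_jt^j$, where $c_j\ge0$, $\sum_jc_j=1$ and $c_0,c_1>0$.

The normalized NTK of a ReLU network with $L\ge1$ hidden layers is $\Theta_L/(L+1)$ [4, 11], where $\Sigma_0(t)=\Theta_0(t)=t$ and
$$\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad\Theta_l=\Theta_{l-1}\,\kappa_0(\Sigma_{l-1})+\Sigma_l,$$
$$\kappa_0(t)=\frac12+\frac{\arcsin t}{\pi},\qquad\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0 .$$
Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients, with positive constant and linear terms. So this NTK is admissible for every $L$. The Gaussian kernel on the sphere is admissible as well.

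### 2.4 Certification

By symmetry, we take the prediction to be certified to be $+1$. Throughout, $1\le k\le n$.

**Definition 2.2 (Certifier).** The worst-case output at $x$ is $V_k(x)=\min_{|S|\le k}g_S(x)$. An *$\epsilon$-certifier* must reject if $V_k(x)\le0$ and must accept if $V_k(x)>\epsilon$. We write $k^*(x)$ for the least size of an attack with $g_S(x)\le0$.

Thus an $\epsilon$-certifier never issues a false certificate. It may miss a true one only when some attack brings the output within $\epsilon$ of zero.

The input consists of a rational kernel matrix and rational $C$ and $\epsilon$. The notation $\mathrm{poly}(n)$ includes polynomial dependence on their bit length. Proposition 4.1 shows that rounding a real kernel matrix is harmless.

Gap-ETH [8, 17] states that, for some constant gap, satisfiable 3-CNF formulas of linear size cannot be distinguished from far-from-satisfiable ones in subexponential time. Standard linear-size reductions [20] give the consequence we need.

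**Fact 2.3.** *Under Gap-ETH there are an integer $\Delta$ and constants $\gamma,\delta_0>0$ with the following property. No $O(2^{\delta_0N})$-time algorithm, given an integer $B$ and an $N$-vertex graph $G$ of maximum degree at most $\Delta$, distinguishes $\mathrm{maxcut}(G)\ge B$ from $\mathrm{maxcut}(G)\le B-\gamma N$.*

## 3 Main Theoretical Results

Section 3.1 gives the approximation scheme, and Section 3.2 shows that its exponent is optimal. Section 3.3 shows that approximating the budget cannot replace the output tolerance. Table 1 compares the results with earlier guarantees. Recall that $\chi=\min\{k,\lceil(Ck/\epsilon)^2\rceil\}$.

**Table 1.** Computing the worst-case output of a kernel SVM under $k$ label flips.

| Result | Range of $C$ | Error | Time |
|---|---|---|---|
| Uniform stability [5] | all | $2Ck$ | polynomial |
| MILP [23] | all | $0$ | exponential in the worst case |
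| Linear regime [18] | sufficiently small | $0$ | polynomial |
| Theorem 3.1 (ours) | all | $\epsilon$ | $(en/k)^{O(\chi)}\mathrm{poly}(n)$ suffices |
| Theorem 3.3 (ours) | all | $\epsilon$ | $n^{\Omega(\chi)}$ is necessary under Gap-ETH |

### 3.1 An Approximation Scheme

**Theorem 3.1 (A net of attacks).** *Let the $\ell_i^0,\ell_i^1$ in (1) be any convex, 1-Lipschitz, piecewise linear functions, given by their rational pieces. For all $C,\epsilon>0$, a deterministic algorithm running in time $(en/k)^{O(\chi)}\mathrm{poly}(n)$ outputs a list $\mathcal L$ of attacks, each of size at most $k$, such that*
$$\max_{|S|\le k}\ \min_{S'\in\mathcal L}\ \|w_S-w_{S'}\|\le\epsilon .$$

The list does not depend on the test point. Since $|g_S(x)-g_{S'}(x)|\le\|w_S-w_{S'}\|$, we get a certificate for every $x$.

**Corollary 3.2.** *The value $\hat V(x)=\min_{S\in\mathcal L}g_S(x)$ satisfies $V_k(x)\le\hat V(x)\le V_k(x)+\epsilon$. Accepting exactly when $\hat V(x)>\epsilon$ is an $\epsilon$-certifier, and the minimizing $S$ is an $\epsilon$-optimal attack.*

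The proof of Theorem 3.1 is in Appendix A. Once a target model $\bar w$ is fixed, its suboptimality $F_S(\bar w)-\min F_S$ extends to a convex function of the indicator vector of $S$. We can minimize this function and round the result. The task is therefore to list targets so that every $F_S$ is minimized up to $O(\epsilon^2)$ by one of them.

A Euclidean $\epsilon$-net of the poisoned models is not enough, because the hinge loss has a kink. Refining that net until the $k$ changed losses are accurate would cost an exponent of $(Ck/\epsilon)^4$. We refine it instead in a weaker seminorm, the average of the $k$ largest changes in training outputs. Entropy duality shows that this keeps the exponent at $O((Ck/\epsilon)^2)$. The clean objective needs no approximation, since we minimize it exactly over each cell of the refined net.

### 3.2 A Matching Lower Bound

**Theorem 3.3 (The exponent is optimal).** *Assume Gap-ETH and fix an admissible kernel. There are constants $c,\chi_0>0$ such that, for all fixed $C,\epsilon>0$ and $k$ with $\chi\ge\chi_0$, no $\epsilon$-certifier for $k$ label flips runs in time $O(n^{c\chi})$.*

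The proof is in Appendices B and C. Together with Theorem 3.1, it shows that the complexity is $n^{\Theta(\chi)}$. Two consequences follow.

- For $\epsilon\le C\sqrt k$, and in particular for exact certification, retraining on every attack is optimal up to a constant factor in the exponent.
- The stability error $2Ck$ can be reduced by any constant factor in polynomial time. The degree of the polynomial must grow as the square of that factor.

The reduction places many training points at the kink of the hinge loss. Their dual variables then respond to an attack like ReLU units, so the test output is a signed sum of absolute values of linear functions of the attack. We choose this sum to encode a cut. The budget is split among $m$ blocks of vertices, and each share selects one of $2^{N/m}$ assignments to its block. Each share has strength about $Ck/m$ and correlation about $1/\sqrt m$ with the test point. The total signal is about $Ck/\sqrt m$, which equals $\epsilon$ when $m\approx(Ck/\epsilon)^2$.

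### 3.3 Hardness of Approximating the Budget

One might keep $\epsilon=0$ and accept a certificate for fewer flips than the prediction really withstands. This remains hard for almost every approximation ratio.

**Theorem 3.4 (Inapproximability).** *Fix an admissible kernel, $C>0$ and $\delta\in(0,1/2)$. It is NP-hard to distinguish $k^*(x)\le n^\delta$ from $k^*(x)>n^{1-\delta}$.*

The proof is in Appendix C. Unless $\mathrm P=\mathrm{NP}$, every sound polynomial-time method fails to certify $n^\delta$ flips for some prediction that withstands $n^{1-\delta}$ of them.

## 4 Discussion

We now apply Theorem 3.1 to other objectives and threat models, and then to networks of finite width.

### 4.1 Collective Certificates and Other Threat Models

Given a labeled test set, let $\mathrm{err}_t(S)$ count its points $(x,y)$ with $y\,g_S(x)\le t$. A collective certificate bounds the number of errors that a single attack can cause. Theorem 3.1 gives
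$$\max_{S\in\mathcal L}\mathrm{err}_0(S)\ \le\ \max_{|S|\le k}\mathrm{err}_0(S)\ \le\ \max_{S\in\mathcal L}\mathrm{err}_\epsilon(S).$$
The cost grows only linearly with the size of the test set.

Taking $\ell_i^1=0$ models deletion of a training point. Taking $\ell_i^0=0$ models insertion from a given pool, whose points are then counted in $n$.

The logistic loss is covered too. It can be approximated uniformly within $\epsilon^2/(2Cn)$ using $\mathrm{poly}(1+Cn/\epsilon^2)$ linear pieces. By (2), applied to both objectives, this moves each $w_S$ by at most $\epsilon$. The list is then a $3\epsilon$-net.

### 4.2 Finite-width Neural Networks

The next bound is uniform in the labels, so it can be applied to all attacks together.

**Proposition 4.1.** *Let $g$ be the SVM solution for kernel $K$ and arbitrary labels, and let $\nu\le1$. Kernels are compared entrywise on the training points and a test point $x$.*

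*(a) Suppose $f_t$ follows (4), $f_0=0$, and $|\hat\Theta_s-K|\le\nu$ for all $s\le t$. Then $|f_t(x)-g(x)|\le Cn(e^{-t}+2\sqrt\nu)$.*

*(b) If $g'$ is the SVM solution for a kernel $K'$ with $|K'-K|\le\nu$, then $|g'(x)-g(x)|\le2Cn\sqrt\nu$.*

The proof is in Appendix D. Suppose a network meets the hypothesis of (a) under every attack. Then its prediction at time $t$ is certified whenever $\hat V(x)>\epsilon+Cn(e^{-t}+2\sqrt\nu)$. The width needed to keep the tangent kernel within $\nu$ depends on the architecture, and we do not estimate it here.

## 5 Conclusion and Future Works

Under Gap-ETH, certifying an SVM or an infinitely wide NN against label flips has complexity $n^{\Theta(\chi)}$. Approximating the tolerable number of flips within $n^{1-\delta}$ is NP-hard.

Several questions remain. The constant in the exponent of our algorithm is large, so it is not yet a practical replacement for MILP solvers. Our lower bound fixes $k$ and lets both $n$ and the dimension grow. It leaves open the best running time in low dimension, and the best dependence on $\epsilon$ when $k/n$ is constant. Continuous perturbations of the features are not covered.

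# Appendices

## A Proof of Theorem 3.1

We work in the span of the $\phi_i$, which contains every $w_S$, and store vectors by their coefficients. Each optimization problem solved below is a convex quadratic program with rational data, so it can be solved exactly in polynomial time [13].

Define $r=2Ck$ and
$$Z=\Big\{\frac1k\sum_i\zeta_i\phi_i:\ \|\zeta\|_\infty\le1,\ \|\zeta\|_1\le k\Big\},\qquad\|v\|_{(k)}=\max_{z\in Z}\langle v,z\rangle .$$
The set $Z$ is convex, symmetric and contained in the unit ball, so $\|v\|_{(k)}\le\|v\|$. The value $\|v\|_{(k)}$ is the average of the $k$ largest numbers $|\langle v,\phi_i\rangle|$. Equivalently,
$$\|v\|_{(k)}=\min_{t\ge0}\Big\{t+\frac1k\sum_i(|\langle v,\phi_i\rangle|-t)_+\Big\}.$$
Hence an upper bound on $\|v\|_{(k)}$ can be imposed with $O(n)$ auxiliary variables and linear constraints.

### A.1 A Euclidean Net

**Lemma A.1.** *For each integer $1\le m\le k$, one can compute in time $(en/k)^{O(m)}\mathrm{poly}(n)$ a set $\mathcal N_m\subseteq Z$ of size $(en/k)^{O(m)}$ such that every $z\in Z$ has some $\hat z\in\mathcal N_m$ with $\|z-\hat z\|^2\le12/m$.*

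*Proof.* Choose a prime $p\in[n,2n]$. Pad the $\phi_i$ with zero vectors so that they are indexed by $\mathbb Z_p$. Put $q=\lceil mp/k\rceil\le p$. For uniform $a,b\in\mathbb Z_p$, the indices $i_t=a+bt$, $t=1,\dots,q$, are uniform and pairwise independent.

Fix $z=\frac1k\sum_i\zeta_i\phi_i\in Z$, with $\zeta_i=0$ on the padding. Given the indices, independently set $\sigma_t=\mathrm{sign}(\zeta_{i_t})$ with probability $|\zeta_{i_t}|$, and $\sigma_t=0$ otherwise. The vector
$$\tilde z=\frac p{kq}\sum_{t=1}^q\sigma_t\phi_{i_t}$$
has mean $z$. Its summands are pairwise independent, and $\Pr[\sigma_t\ne0]\le k/p$. Therefore
$$\mathbb E\|\tilde z-z\|^2\le\frac p{kq}\le\frac1m,\qquad\mathbb E\|\sigma\|_1\le\frac{qk}p\le2m.$$
By Markov's inequality, some outcome has both $\|\tilde z-z\|^2\le3/m$ and $\|\sigma\|_1\le6m$.

Enumerate all $a,b$ and all $\sigma\in\{0,\pm1\}^q$ with $\|\sigma\|_1\le6m$. Since $q\le3mn/k$, this gives at most $p^2(en/k)^{O(m)}$ vectors. Project each one onto $Z$, which does not increase its distance to any point of $Z$. Greedily choose a maximal subset $\mathcal N_m$ with pairwise distances greater than $\sqrt{3/m}$. Every $z\in Z$ is within $2\sqrt{3/m}$ of $\mathcal N_m$.

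It remains to bound $|\mathcal N_m|$. Let $\mathbf g$ be a standard Gaussian vector. Sudakov's inequality [14, Theorem 3.18] says that an $\eta$-separated set $\mathcal N$ satisfies $\eta\sqrt{\log|\mathcal N|}=O(\mathbb E\max_{z\in\mathcal N}\langle\mathbf g,z\rangle)$. For $s>0$, Jensen's inequality gives
$$\exp\big(s\,\mathbb E\|\mathbf g\|_{(k)}\big)\le\frac1k\sum_{i=1}^n\mathbb Ee^{s|\langle\mathbf g,\phi_i\rangle|}\le\frac{2n}ke^{s^2/2}.$$
Optimizing over $s$ yields $\mathbb E\|\mathbf g\|_{(k)}\le\sqrt{2\log(2n/k)}$. Hence $\log|\mathcal N_m|=O(m\log(2n/k))$. ∎

### A.2 Covering the Poisoned Models

The next lemma reaches accuracy of order $1/m$ in the seminorm, at the same cost as accuracy $1/\sqrt m$ in the Euclidean norm.

**Lemma A.2.** *Let $m=2^J\le k$ and $\tau=26r/m$. In time $(en/k)^{O(m)}\mathrm{poly}(n)$ one can compute $(en/k)^{O(m)}$ centers such that every attack $S$ with $|S|\le k$ has a center $\hat w$ with $\|w_S-\hat w\|_{(k)}\le\tau$.*

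*Proof.* Let $\Psi(u)=\arg\min_w\{F_\emptyset(w)-\langle u,w\rangle\}$. This map is 1-Lipschitz because $F_\emptyset$ is 1-strongly convex. Put $r_j=4^{-j}r$ and $m_j=2^{-j}m$. The centers are all vectors
$$\hat w=\Psi(r\hat z_0)+\sum_{j=1}^Jr_j\hat z_j,\qquad\hat z_j\in\mathcal N_{m_j}.$$
Since $\sum_jm_j\le2m$, their number and the running time are as claimed.

Fix $S$. Choose subgradients $a_i^0$ of $\ell_i^0$ and $a_i^1$ of $\ell_i^1$ at $\langle w_S,\phi_i\rangle$, for all $i$, that satisfy the optimality condition
$$w_S+C\sum_{i\notin S}a_i^0\phi_i+C\sum_{i\in S}a_i^1\phi_i=0.$$
Then
$$u:=C\sum_{i\in S}(a_i^0-a_i^1)\phi_i=w_S+C\sum_{i=1}^na_i^0\phi_i\in\partial F_\emptyset(w_S).$$
Thus $w_S=\Psi(u)$, and $u\in rZ$ because $|a_i^0-a_i^1|\le2$. By Lemma A.1 we can choose $\hat z_0$ so that $v_0=w_S-\Psi(r\hat z_0)$ satisfies $\|v_0\|^2\le12r_0^2/m_0$.

For $j=1,\dots,J$, let $r_jz_j$ be the Euclidean projection of $v_{j-1}$ onto $r_jZ$. Let $\hat z_j\in\mathcal N_{m_j}$ be nearest to $z_j$, and set $v_j=r_j(z_j-\hat z_j)$. Then $\|v_j\|^2\le12r_j^2/m_j$. For every $z\in Z$, the projection satisfies
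$$\langle v_{j-1}-r_jz_j,\ r_jz\rangle\le\langle v_{j-1}-r_jz_j,\ r_jz_j\rangle\le\tfrac14\|v_{j-1}\|^2 .$$
Maximizing over $z$ and using $4r_j=r_{j-1}$, we get
$$\|v_{j-1}-r_jz_j\|_{(k)}\le\frac{12r_{j-1}}{m_{j-1}}=\frac{12r}{2^{j-1}m}.$$
Also $\|v_J\|\le2r_J=2r/m^2$, because $Z$ has diameter at most $2$. Finally,
$$w_S-\hat w=\sum_{j=1}^J(v_{j-1}-r_jz_j)+v_J,$$
so $\|w_S-\hat w\|_{(k)}\le24r/m+2r/m^2\le\tau$. ∎

### A.3 From a Center to an Attack

**Lemma A.3.** *Let $m$ and $\tau$ be as in Lemma A.2. Given $\hat w$, one can compute in polynomial time an attack $S'$ with $|S'|\le k$ and the following property. Every $S$ with $|S|\le k$ and $\|w_S-\hat w\|_{(k)}\le\tau$ satisfies $\|w_S-w_{S'}\|\le21r/\sqrt m$.*

*Proof.* Fix such an $S$ for the analysis. The algorithm does not use it.

**Step 1: a target model.** Compute
$$\bar w=\arg\min\{F_\emptyset(w):\ \|w-\hat w\|_{(k)}\le\tau\}.$$
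Since $w_S$ is feasible, $F_\emptyset(\bar w)\le F_\emptyset(w_S)$. The difference $F_S-F_\emptyset$ is a sum of at most $k$ terms, each a $2C$-Lipschitz function of one $\langle w,\phi_i\rangle$. So it is $r$-Lipschitz in $\|\cdot\|_{(k)}$. As $\|\bar w-w_S\|_{(k)}\le2\tau$,
$$F_S(\bar w)-F_S(w_S)\le2\tau r=52r^2/m.\tag{5}$$

**Step 2: a fractional attack.** For $j\in\{0,1\}$, let $P_i^j$ be the convex hull of the slope–intercept pairs of the pieces of $\ell_i^j$. Each $(a_i^j,b_i^j)\in P_i^j$ defines an affine minorant of $\ell_i^j$. With $t_i=\langle\bar w,\phi_i\rangle$, its slack is $e_i^j=\ell_i^j(t_i)-a_i^jt_i-b_i^j$. For $s\in[0,1]^n$ with $\sum_is_i\le k$, define
$$\Gamma(s,a,b)=\frac12\Big\|\bar w+C\sum_i\big((1-s_i)a_i^0+s_ia_i^1\big)\phi_i\Big\|^2+C\sum_i\big((1-s_i)e_i^0+s_ie_i^1\big).$$

Let $s$ be the indicator of a set $A$, and let $\underline F\le F_A$ be the objective with each loss replaced by its chosen minorant. Completing the square gives $\Gamma=F_A(\bar w)-\min\underline F$. Hence
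$$\Gamma(\mathbf 1_A,a,b)\ge F_A(\bar w)-F_A(w_A).\tag{6}$$
Equality holds when the minorants are the tangents from the optimality condition at $w_A$. In that case $\underline F$ is minimized at $w_A$, with value $F_A(w_A)$.

Use as variables $s_i$, $(1-s_i)(a_i^0,b_i^0)$ and $s_i(a_i^1,b_i^1)$. The last two range over $(1-s_i)P_i^0$ and $s_iP_i^1$, which are linear constraints. In these variables $\Gamma$ is a convex quadratic. Minimize it, and recover $(s,a,b)$ by choosing any pair of zero weight arbitrarily in its polygon. By (5) and the equality case of (6), the minimum is at most $52r^2/m$.

**Step 3: rounding.** Freeze $a$ and $b$. The quadratic part of $\Gamma$ in $s$ is $\frac12\|\sum_is_id_i\|^2$, where $d_i=C(a_i^1-a_i^0)\phi_i$ has norm at most $2C$. Therefore
$$\tilde\Gamma(s)=\Gamma(s,a,b)+4C^2\sum_is_i(1-s_i)$$
is concave along every coordinate direction. It is also concave along every line on which one coordinate rises and another falls at the same rate, because $\frac12\|d_i-d_j\|^2\le8C^2$.

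While two coordinates are fractional, move along such a line to the better endpoint in $[0,1]^n$. This preserves $\sum_is_i$, does not increase $\tilde\Gamma$, and makes another coordinate integral. If one fractional coordinate remains, round it to its better endpoint. Both endpoints respect the budget because $k$ is an integer.

We obtain a set $S'$ with $|S'|\le k$. By (6) and $4C^2k=r^2/k\le r^2/m$,
$$F_{S'}(\bar w)-F_{S'}(w_{S'})\le52r^2/m+4C^2k\le53r^2/m.$$
Combining this with (5) and (2) gives
$$\|w_S-w_{S'}\|\le(\sqrt{104}+\sqrt{106})\,r/\sqrt m\le21r/\sqrt m.\qquad∎$$

### A.4 Completing the Proof

Let $m\ge1$ be the least power of two with $m\ge(42Ck/\epsilon)^2$. If $m>k$, output all attacks of size at most $k$; there are at most $(en/k)^k$ of them. Otherwise apply Lemma A.3 to every center from Lemma A.2. The error is at most $21r/\sqrt m\le\epsilon$. In both cases the exponent is $O(\min\{k,m\})=O(\chi)$. ∎

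## B An SVM That Evaluates a Sum of Absolute Values

Fix an admissible kernel and write $\kappa=c_0+\mu\psi$, where $\mu=1-c_0$. With $\psi_1=c_1/\mu\in(0,1]$, we have for $|t|\le1$
$$\psi(0)=0,\qquad\psi(1)=1,\qquad|\psi(t)|\le|t|,\qquad|\psi(t)-\psi_1t|\le t^2.\tag{7}$$

The construction takes the following inputs:

- a matrix $H$ with rows $e\in\mathcal E$, columns $a\in\mathcal A$, entries in $[-2,2]$, and at most $T$ nonzero entries per column;
- signs $\sigma_e\in\{\pm1\}$, a threshold $R_0\ge0$, and an integer $h\ge1$;
- scales $0<\rho_0\le\rho\le1/(4\sqrt T)$ with $\rho_0\le1/(2\sqrt{|\mathcal E|})$;
- an integer $M\ge3h|\mathcal A|+9/(\mu C)$.

Define
$$R(u)=\sum_e\sigma_e|(Hu)_e|,\qquad\theta=\mu Ch,\qquad\omega=\psi_1^2\rho\rho_0\theta .$$

**Lemma B.1.** *One can construct a training set and a test point $x_0$, all unit vectors, as follows. For each $a\in\mathcal A$ there are $h$ copies of a point $x_a$, called a selector, whose labels may be chosen freely. Every other training point has $M$ copies. The number of distinct points is bounded by a polynomial of absolute degree in $|\mathcal A|$, $|\mathcal E|$, $\theta$, $R_0$ and $1/\omega$.*

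*For an attack $S$ with $|S|\le M/3$, let $u_a\in[0,1]$ be the fraction of copies of $x_a$ labeled $-1$ after the attack. Then*
$$g_S(x_0)=\omega\big(R_0-R(u)-D+\mathrm{err}\big),\qquad|\mathrm{err}|\le\frac{12\rho T\|u\|_1}{\psi_1^2}+\frac14,\tag{8}$$
*where $D\le|S|/(\psi_1\rho h)$. Moreover, $D=0$ if $S$ contains only copies of selectors, and $D\le0$ if all $\sigma_e=+1$.*

*Proof.* **Construction.** Set
$$U=\theta|\mathcal A|,\qquad W=U+2|\mathcal E|(U+1),\qquad Q=\Big\lceil\frac{16(W+1+\omega R_0)^2}{\psi_1^2}\Big\rceil,$$
$$\xi=\min\Big\{\frac12,\ \frac{\omega}{4(4|\mathcal E|+1+\omega R_0)}\Big\},\qquad Q_+=\Big\lceil\frac{W+5Q+\mu/c_0}{\xi}\Big\rceil .$$
The training points other than selectors are orthonormal, and we call them basis points. They are:

- detectors $d_{e,+}$ and $d_{e,-}$ for each $e\in\mathcal E$, labeled $+1$;
- negative anchors $o_1,\dots,o_Q$ and $o'_1,\dots,o'_Q$, labeled $-1$;
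- $Q_+$ positive anchors, labeled $+1$.

The selectors and the test point are
$$x_a=-\frac1{2\sqrt Q}\sum_lo_l+\rho\sum_eH_{ea}(d_{e,+}-d_{e,-})+x_a^\perp,$$
$$x_0=t_0\sum_lo'_l-\rho_0\sum_e\sigma_e(d_{e,+}+d_{e,-})+x_0^\perp .$$
Here $t_0$ satisfies $|t_0|\le1/(2\sqrt Q)$ and
$$1-2Q\psi(t_0)=\omega R_0.$$
Such a $t_0$ exists: by (7), the values of $2Q\psi$ on this interval cover $[\frac12-\psi_1\sqrt Q,\ \psi_1\sqrt Q-\frac12]$.

The explicit part of each vector has squared norm at most $3/4$. Each $x^\perp$ lies in its own new coordinate and brings the norm to one. Note that $\langle x_a,x_0\rangle=0$.

**A candidate solution.** Group the terms of (3) by distinct point $p$, using the poisoned labels. The expansion becomes
$$g=b+\sum_p\beta_p\,\psi(\langle p,\cdot\rangle),\qquad\beta_p=\mu C\sum_{i:x_i=p}\alpha_iy_i,\qquad b=\frac{c_0}\mu\sum_p\beta_p.\tag{9}$$
For a basis point $p$, let $j_p$ be the number of its flipped copies, and let
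$$\eta_p=-\theta\sum_au_a\psi(\langle x_a,p\rangle).$$
For $b\in[1-\xi,1]$, define
$$\beta_p=\begin{cases}-\theta u_a&p=x_a,\\ \max\{1-b-\eta_p,\ -\mu Cj_p\}&p\text{ a detector},\\ -1-b-\eta_p&p\text{ a negative anchor},\\ 1-b&p\text{ a positive anchor}.\end{cases}$$

A detector has $|\beta_p|\le|1-b-\eta_p|\le U+1$. So the selectors and detectors together have $\sum|\beta_p|\le W$. A negative anchor has $|\eta_p|\le U/(2\sqrt Q)\le1/2$, and so $\beta_p\in[-5/2,-1]$.

The sum $\sum_p\beta_p$ is continuous in $b$. At $b=1$ it is at most $W-2Q<0$. At $b=1-\xi$ it is at least $Q_+\xi-W-5Q\ge\mu/c_0$. By the intermediate value theorem, some $b\in[1-\xi,1]$ satisfies the last equation in (9). Fix this $b$, and define $g$ by the first equation in (9).

**Optimality.** At a selector, (7) and $\beta_{o_l}\le-1$ give
$$g(x_a)\ge Q\Big(\frac{\psi_1}{2\sqrt Q}-\frac1{4Q}\Big)-W>1.$$
So (3) requires $\alpha_i=0$ on its positive copies and $\alpha_i=1$ on its negative copies. This gives $\beta_{x_a}=-\theta u_a$, as defined.

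Now let $p$ be a basis point with original label $y$. By orthonormality, $g(p)=b+\beta_p+\eta_p$. Hence $y\,g(p)\ge1$, and the inequality can be strict only for a detector with $\beta_p=-\mu Cj_p$. Give each flipped copy $\alpha_i=1$, as (3) requires. Give each other copy
$$\alpha_i=\frac{y\beta_p/(\mu C)+j_p}{M-j_p}.$$
These values produce the coefficient $\beta_p$ in (9). The displayed value is nonnegative, and it vanishes when $y\,g(p)>1$. It is at most one because
$$\frac{y\beta_p}{\mu C}\le\frac{U+3}{\mu C}\le\frac M3\le M-2j_p.$$
Thus (3) holds, and $g=g_S$.

**The test output.** Write $\sigma_d=\sigma_e$ for $d=d_{e,\pm}$. Then
$$g_S(x_0)=b-(1+b)Q\psi(t_0)+\sum_d\beta_d\,\psi(-\rho_0\sigma_d).$$
By the choice of $t_0$, the first two terms together differ from $\omega R_0$ by at most $\xi(1+\omega R_0)$.

Put $q_d=1-b-\eta_d$. Then $\beta_d=(q_d)_+-\lambda_d$ for some $0\le\lambda_d\le\mu Cj_d$. By (7) and the sparsity of the columns of $H$,
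$$\sum_{e,\pm}\big|q_{d_{e,\pm}}\mp\psi_1\rho\theta(Hu)_e\big|\le2|\mathcal E|\xi+8T\rho^2\theta\|u\|_1,$$
$$\sum_d|\beta_d|\le\sum_d|q_d|\le2|\mathcal E|\xi+4T\rho\theta\|u\|_1 .$$
Use $|\psi(-\rho_0\sigma_d)+\psi_1\rho_0\sigma_d|\le\rho_0^2$ and $t_++(-t)_+=|t|$. It follows that $g_S(x_0)$ differs from
$$\omega R_0-\omega R(u)+\psi_1\rho_0\sum_d\sigma_d\lambda_d$$
by at most
$$12T\rho^2\rho_0\theta\|u\|_1+\xi(4|\mathcal E|+1+\omega R_0).$$
Dividing by $\omega$ proves (8), with
$$D=-\frac1{\psi_1\rho\theta}\sum_d\sigma_d\lambda_d .$$
The three claims about $D$ follow from $0\le\lambda_d\le\mu Cj_d$ and $\theta=\mu Ch$. ∎

The coordinates in this construction are efficiently computable to inverse-polynomial accuracy. In both applications below, the outputs are separated from the decision thresholds by at least $1/\mathrm{poly}(n)$. By Proposition 4.1(b), we may therefore round to rational input without changing the answer.

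## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.3

Take an instance $(G,B)$ from Fact 2.3. We may assume $\gamma N\le B\le\Delta N$, since otherwise the answer is immediate. Set
$$c_*=\frac{\gamma\psi_1^2\mu}{256\Delta},\qquad m=\big\lfloor\min\{k,(c_*Ck/\epsilon)^2\}\big\rfloor,\qquad h=\lfloor k/m\rfloor\ge\frac k{2m}.$$
If $\chi_0$ is large enough, then $m\ge1$ and $m=\Theta(\chi)$. The numbers $C,k,\epsilon,m,h$ are fixed while $N$ grows. By adding isolated vertices, after halving $\gamma$ at the outset, we may assume that $m$ divides $N$.

**Encoding the graph.** Split the vertices into equal blocks $I_1,\dots,I_m$. For each block $j$, create the following selectors:

- one selector $(j,a)$ for every assignment $a\in\{\pm1\}^{I_j}$, with all copies labeled $+1$;
- one selector $(j,*)$, with all copies labeled $-1$.

Define linear forms in $u$, with sums running over assignments $a$:
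$$z_v=\sum_au_{j,a}\,a_v\quad(v\in I_j),\qquad t_j=\sum_au_{j,a}-u_{j,*}.$$
For each edge $\{v,v'\}$, the matrix $H$ has a row $z_v-z_{v'}$ with sign $+1$. For each block $j$, it has $\Delta N/m$ copies of the row $t_j$ with sign $-1$. Thus
$$R(u)=\sum_{\{v,v'\}}|z_v-z_{v'}|-\frac{\Delta N}m\sum_j|t_j|.$$

We claim that
$$R(u)\le2\,\mathrm{maxcut}(G)\qquad\text{for all }u\in[0,1]^{\mathcal A}.\tag{10}$$
For $v\in I_j$ we have $|z_v|\le\sum_au_{j,a}\le1+|t_j|$. Clipping every $z_v$ to $[-1,1]$ therefore lowers the edge sum by at most $(\Delta N/m)\sum_j|t_j|$, which is the subtracted term. On $[-1,1]^N$ the edge sum is convex, so its maximum is attained at a vertex and equals $2\,\mathrm{maxcut}(G)$. This proves (10).

Equality in (10) is attained by an attack of size $mh\le k$. Take a maximum cut and, in each block, flip all copies of the selector that agrees with it. Then every $t_j=0$, and $z$ is that cut.

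**The gap.** Apply Lemma B.1 with
$$T=\frac{2\Delta N}m,\qquad\rho=\frac1{4\sqrt T},\qquad\rho_0=\frac1{4\sqrt{2\Delta N}},\qquad R_0=2B-\gamma N,$$
and with the least permitted $M\ge3k$. The hypotheses hold because $|\mathcal E|\le2\Delta N$. By the choice of $m$,
$$\frac{\omega\gamma N}2=\frac{\gamma\psi_1^2\mu\,Ch\sqrt m}{64\Delta}\ge\frac{2c_*Ck}{\sqrt m}\ge2\epsilon.$$
Every attack of size at most $k$ has $|S|/h\le2m$ and $\|u\|_1\le3m$. So the bounds on $|\mathrm{err}|$ and $D$ in Lemma B.1 are both $O(m\sqrt T)=O(\sqrt{mN})$. For large $N$, their sum is at most $\gamma N/2$.

If $\mathrm{maxcut}(G)\ge B$, the attack above has $D=0$ and $R(u)\ge2B$. Then (8) gives $V_k(x_0)\le-2\epsilon$.

If $\mathrm{maxcut}(G)\le B-\gamma N$, then (10) gives $R_0-R(u)\ge\gamma N$ for every attack. Then (8) gives $V_k(x_0)\ge2\epsilon$.

An $\epsilon$-certifier therefore distinguishes the two cases.

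**Running time.** We have $|\mathcal A|=m(2^{N/m}+1)$. So $n$, the dimension and the construction time are all at most $2^{a_0N/m}\mathrm{poly}(N)$, for a constant $a_0$ independent of $C$, $k$ and $\epsilon$. A certifier with running time $O(n^{c\chi})$ would solve the cut problem in time
$$\big(2^{a_0N/m}+2^{a_0c\chi N/m}\big)\mathrm{poly}(N).$$
Since $m=\Theta(\chi)$, this is $O(2^{\delta_0N})$ when $c$ is small enough and $\chi_0$ is large enough. That contradicts Fact 2.3. ∎

### C.2 Proof of Theorem 3.4

Deciding whether an $N$-vertex graph $G$ has a cut of size at least $B$, for $1\le B\le N^2$, is NP-hard [9].

Create one selector per vertex, with $h=1$ and label $+1$. For each edge $\{v,v'\}$, create a row $u_v-u_{v'}$ with sign $+1$. After any attack, $u\in\{0,1\}^N$, and $R(u)$ is the size of the cut defined by $u$. Apply Lemma B.1 with
$$T=N,\qquad\rho=\rho_0=\frac{\psi_1^2}{96N^2},\qquad R_0=B-\frac12 .$$
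Then $|\mathrm{err}|\le3/8$ and $D\le0$. In particular, the clean output at $x_0$ is positive.

If $G$ has a cut of size at least $B$, flip the selectors on one side of it. Then $D=0$ and $g_S(x_0)\le-\omega/8$, so $k^*(x_0)\le N$.

Otherwise, every attack of size at most $M/3$ has $R(u)\le B-1$, and hence $g_S(x_0)\ge\omega/8$. So $k^*(x_0)>M/3$.

For large $N$ there are at most $N^{a_1}$ distinct points, where the constant $a_1$ does not depend on $M$. Thus $M\le n\le MN^{a_1}$. Take $M=N^{a_2}$ for an integer $a_2\ge(a_1+1)/\delta$. For large $N$ this choice is permitted in Lemma B.1, and it gives $N\le n^\delta$ and $n^{1-\delta}\le M/3$. The reduction runs in polynomial time. ∎

## D Proof of Proposition 4.1

Let $w^*=C\sum_i\alpha_i^*y_i\phi_i$ represent $g$ as in (3). Then $\|w^*\|\le Cn$.

**(a)** Using the network's coefficients $\alpha_i(t)$, define $w_t$ by
$$\dot w_t=-w_t+C\sum_i\alpha_i(t)y_i\phi_i,\qquad w_0=0.$$
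Let $e_t=f_t-\langle w_t,\phi(\cdot)\rangle$. By (4), $|\dot e_t+e_t|\le Cn\nu$ at every training point and at $x$. Since $e_0=0$, we get $|e_t|\le Cn\nu$ at those points.

The coefficient $\alpha_i$ is nonincreasing in the margin, so
$$(\alpha_i(t)-\alpha_i^*)\,y_i\,(f_t(x_i)-g(x_i))\le0.$$
For almost every $t$, it follows that
$$\begin{aligned}\frac12\frac d{dt}\|w_t-w^*\|^2&=-\|w_t-w^*\|^2+C\sum_i(\alpha_i(t)-\alpha_i^*)\,y_i\big(f_t(x_i)-g(x_i)-e_t(x_i)\big)\\&\le-\|w_t-w^*\|^2+C^2n^2\nu .\end{aligned}$$
Integrating gives $\|w_t-w^*\|\le Cn(e^{-t}+\sqrt\nu)$. Adding $|e_t(x)|\le Cn\sqrt\nu$ proves (a).

**(b)** Let $\alpha'$ satisfy (3) for $K'$, and put $w'=C\sum_i\alpha_i'y_i\phi_i$. The function $g'-\langle w',\phi(\cdot)\rangle$ is bounded by $Cn\nu$ at every training point and at $x$. The same monotonicity gives
$$\|w'-w^*\|^2=C\sum_i(\alpha_i'-\alpha_i^*)\,y_i\,\langle w'-w^*,\phi_i\rangle\le C^2n^2\nu .$$
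Hence $|g'(x)-g(x)|\le Cn(\sqrt\nu+\nu)\le2Cn\sqrt\nu$. ∎
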